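# Alternative Feature Selection with Exponentially Many Alternatives Is Provably Intractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternative feature selection asks for several feature sets of size $k$ that have high quality and pairwise differ in at least a fraction $\tau$ of their features. We determine the complexity of its exact decision versions for the simplest objective, a sum of univariate feature qualities, when the qualities and the number of alternatives are written in binary. For every fixed rational $\tau\in(0,1)$, simultaneous search is $\mathcal{NEXP}$-complete, both with min-aggregation and with sum-aggregation. In particular, it is $\mathcal{NEXP}$-complete to decide whether a given halfspace contains a constant-weight code of given size and distance. Predicting the quality of a given alternative in sequential search is $\mathcal{EXP}$-complete, even though the search starts without any existing feature sets. Hence, unconditionally, none of these problems has a polynomial-time algorithm. These hard instances have exponentially many alternatives. If the number of alternatives is written in unary, predicting sequential search is $\mathcal{P}^{\mathcal{NP}}$-complete, while simultaneous search lies in $\mathcal{NP}$.

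## 1 Introduction

**Motivation.** One good feature set does not reveal whether other feature sets explain the data equally well. Bach [1] therefore introduced alternative feature selection, which optimizes several feature sets under a bound on their pairwise overlap. In the most basic setting, each feature has a score, and the quality of a set is the sum of its scores. Sorting then yields the best set. The natural next questions are how many sufficiently different sets reach a given quality, and which quality a given number of such sets can attain.

**Problem statement.** We ask how hard these questions are. Bach proved $\mathcal{NP}$-hardness of simultaneous search with min-aggregation. For overlapping sets, the complexity of sum-aggregation and of sequential search was left open [1, Appendix A.5.4]. Bach also raised the possibility that the problem lies beyond $\mathcal{NP}$ if the input consists only of the objective and the numerical parameters, and suggested maximizing the number of alternatives above a quality threshold [1, Appendix A.5.2]. We resolve these questions for that encoding.

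**Related work.** Finding diverse solutions is known to be $\mathcal{NP}$-hard for many base problems [6], and asking for exponentially many solutions can be as hard as counting [8, 13]. Completeness for exponential time is typical of problems whose input is a circuit describing a huge graph [17]. Here, the input is only a list of numbers. Moreover, exchanging a feature for a better one never reduces quality. Any family of gadget sets thus comes with many better sets, and a reduction has to control how those are packed. This is a problem about optimal constant-weight codes, whose sizes are unknown in general.

**Contributions.** We make three contributions. Each holds for univariate qualities written in binary and for every fixed rational $\tau\in(0,1)$.

First, we prove that simultaneous search is $\mathcal{NEXP}$-complete for both aggregation operators if the number of alternatives is binary. We choose the qualities so that the sets above the gadgets have an explicit optimal packing, derived from Reed–Solomon codes and certified by a pricing argument.

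Second, we prove that predicting sequential search is $\mathcal{EXP}$-complete under the same encoding. We let the search first output a prescribed family based on a finite affine space. This family forces the following alternatives to carry out a computation.

Third, we prove that the sequential problem is $\mathcal{P}^{\mathcal{NP}}$-complete if the number of alternatives is unary. In this regime, predicting the greedy procedure is harder than deciding the simultaneous problem, unless $\mathcal{NP}=\text{co}\mathcal{NP}$.

**Scope.** All results are worst-case statements about exact thresholds. The set size $k$ grows with the instance, and the qualities have polynomially many bits. We make no claim about approximation.

**Outline.** Section 2 defines the problems. Section 3 states and proves the main results. Section 4 discusses earlier work, and Section 5 draws conclusions. Appendix A proves two auxiliary propositions.

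## 2 Fundamentals

In this section, we fix notation (cf. Section 2.1), define the decision problems (cf. Section 2.2), and introduce the problem from which we reduce (cf. Section 2.3). For standard facts from complexity theory, see [2].

### 2.1 Notation

There are $n$ features with qualities $q_1,\dots,q_n\in\mathbb N_0$. A feature set $S$ has quality $Q(S)=\sum_{j\in S}q_j$. For a set size $k$ and a dissimilarity threshold $\tau$, let
$$t=\lfloor(1-\tau)k\rfloor,\qquad \delta=k-t=\lceil\tau k\rceil .$$
Two $k$-sets are *alternatives* if they share at most $t$ features. This is the Dice constraint of [1]. A family of $k$-sets is *valid* if its members are pairwise alternatives. Equivalently, it is a binary code of constant weight $k$ and minimum distance at least $2\delta$.

We write $\pi_1<\pi_2<\dots$ for the primes. Two distinct integers in $[0,2^\beta)$ are congruent modulo fewer than $\beta$ primes. Hardness always refers to polynomial-time many-one reductions.

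### 2.2 Decision Problems

*Sequential search* starts with the empty family. In step $l=0,1,\dots$, it adds a $k$-set $F^{(l)}$ of maximum quality among those that keep the family valid. It stops if there is none. For definiteness, ties are broken lexicographically.

**Definition 1 (Decision problems for alternatives).** Fix $\tau$. The input consists of the qualities, a set size $k\le n$, a number of alternatives $a$, and a threshold $T$, all in binary.

- **Sim-Min:** Is there a valid family of $a+1$ sets, each of quality at least $T$?
- **Sim-Sum:** Is there a valid family of $a+1$ sets with summed quality at least $T$?
- **Seq:** Does sequential search produce a set $F^{(a)}$, and is $Q(F^{(a)})\ge T$?

### 2.3 Succinct Set Packing

**Definition 2 (Packing instance).** Fix a constant $c$. A *packing instance* consists of a target $K\ge1$ and a Boolean circuit with $\beta$ inputs. The circuit recognizes a set $V\subseteq\{0,1\}^\beta$ of *items*, which we read as integers. For each item, it computes $c$ distinct *resources*, which are integers in $[0,2^\beta)$.

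Two items *conflict* if they share a resource. In particular, each item conflicts with itself. A *packing* is a set of items in which no two distinct items conflict. The *greedy packing* arises by repeatedly adding the smallest item that conflicts with no item added before.

An *ordered branching program* is a layered automaton that reads the bits of its input once, from left to right. We call a class of packing instances *regular* if the following predicates have such programs, constructible in time polynomial in the instance size and in $\pi$:

- membership in $V$;
- for a modulus $\pi$ and a residue $y$, whether an item has a resource congruent to $y$ modulo $\pi$.

**Proposition 1 (Complexity of packing instances).** For suitable constants $c$, the following hold.

1. Deciding whether a packing of size $K$ exists is $\mathcal{NEXP}$-hard on a regular class of instances.
2. Deciding whether the greedy packing has size at least $K$ is $\mathcal{EXP}$-hard.
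3. The latter problem is $\mathcal{P}^{\mathcal{NP}}$-hard for $K=2$.

The proof uses standard arguments (cf. Appendix A.1).

## 3 Time Complexity of Alternative Feature Selection

In this section, we first state the main results (cf. Section 3.1). Second, we represent items by feature sets (cf. Section 3.2). Third and fourth, we give the reductions for simultaneous search (cf. Section 3.3) and sequential search (cf. Section 3.4). Finally, we collect the consequences (cf. Section 3.5).

### 3.1 Main Results

**Theorem 1 (Complexity of simultaneous search).** For every fixed rational $\tau\in(0,1)$, the problems Sim-Min and Sim-Sum, with binary inputs, are $\mathcal{NEXP}$-complete.

**Theorem 2 (Complexity of sequential search).** For every fixed rational $\tau\in(0,1)$, the problem Seq, with binary inputs, is $\mathcal{EXP}$-complete. If $a$ is unary, it is $\mathcal{P}^{\mathcal{NP}}$-complete. Both hardness results hold for every way of breaking ties.

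The upper bounds are direct. A valid family has at most $2^n$ members. Thus, exponential time suffices to guess and check such a family, or to run sequential search by enumeration. With an $\mathcal{NP}$ oracle, one step of sequential search takes polynomial time: find the best feasible quality by binary search, and then fix the features one by one. This gives the upper bound for unary $a$. It remains to prove hardness.

### 3.2 Encoding Items as Feature Sets

Both reductions use a system of equations whose solutions correspond to the items. Two solutions overlap strongly exactly if their items conflict (cf. Appendix A.2 for the proof).

**Proposition 2 (Encoding of items).** Consider a packing instance of size at most $\nu$, where $\nu\ge\beta$, and integers $A\ge2$ and $R,M\ge1$ with $R\mid M$. In time polynomial in $\nu$, $A$, and $M$, one can construct a set $W$ of *variables* and a list of equations $|C\cap E|=b$ in an unknown $C\subseteq W$ with the following properties. Here, $n_0\le(\nu A)^\kappa$ is a positive integer computed independently of $R$ and $M$, and $\kappa\in\mathbb N$ is a constant.

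1. Each equation has $b=1$ and $|E|\le4$, or has $b=R$ and $|E|=2R$. There are at most $n_0R+O(A^2\log A)\cdot M/R$ equations.
2. There is one solution $C_v$ for each item $v$, and there is no other solution. In $C_v$, a fixed list of $\beta$ variables spells $v$ in binary.
3. If $u$ and $v$ conflict, then $|C_u\cap C_v|\ge AM$ and $|C_u\triangle C_v|\le2(c-1)AM+n_0R$.
4. Otherwise, $|C_u\cap C_v|\le c^2\beta M+n_0R$ and $|C_u\triangle C_v|\ge(2cA-4c^2\beta)M$.
5. For a regular class and $R=1$, one can count in polynomial time the sets $C\subseteq W$ that satisfy a given initial segment of the list and have prescribed values on a constant number of variables.

### 3.3 Simultaneous Search

We reduce from Proposition 1(1). The sets representing items will lie exactly at the quality threshold. Every other set that reaches the threshold will consume certain $(t+1)$-sets, and an explicit code will use these in an optimal way.

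**Items as solutions of one equation.** Apply Proposition 2 with $A=2c^2\beta+1$, $R=1$, and $M=n_0+\beta$. Let $s=|W|$ and $r=2(c-1)AM+n_0+1$. Give each variable $x$ a twin $\bar x$, and let $U$ consist of all variables and twins. Define the $s$-set $U_v=C_v\cup\{\bar x: x\in W\setminus C_v\}$. Since $|U_u\setminus U_v|=|C_u\triangle C_v|$, Properties 3 and 4 give
$$|U_u\setminus U_v|\le r-1\ \text{ if $u,v$ conflict},\qquad |U_u\setminus U_v|\ge r+\beta\ \text{ otherwise}.\tag{1}$$

Let $E_1,\dots,E_e$ list the $s$ pairs $\{x,\bar x\}$, followed by the sets from the equations of Proposition 2 in their order. As in the classical reduction to Knapsack [15], we combine the equations as digits. For $C\subseteq U$, let
$$\varphi(C)=\sum_{l=1}^e4^{e-l}\bigl(|C\cap E_l|-1\bigr)=\sum_{x\in C}w_x-w_0 ,$$
where $w_x=\sum_{l:x\in E_l}4^{e-l}$ and $w_0=\sum_l4^{e-l}$. Each bracket lies in $[-1,3]$. Hence $|\varphi(C)|<4^e$, and the first nonzero bracket determines the sign of $\varphi(C)$. The zeros of $\varphi$ are therefore exactly the sets $U_v$.

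**Features and qualities.** Choose $k$ such that
$$t\ge6(s+1)^2,\qquad\delta\ge2s+r .$$
Choose a prime $p>2k+\sum_{i\le\delta}\pi_i$. As $\tau$ is fixed, $k$ and $p$ can be polynomially bounded. Let $L=2r\cdot4^e$. We use three groups of features.

| Group | Size | Quality |
|---|---|---|
| Core $U$ | $2s$ | $(s+2)L+r\,w_x$ for $x\in U$ |
| Frame $Z$ | $t-s$ | $(s+1)L$ |
| Light features $\{1,\dots,\delta\}\times\mathbb F_p^*$ | $\delta(p-1)$ | $1$ on $Y$, otherwise $0$ |

Here, $Y$ is a set of $r$ features in the first *column* $\{1\}\times\mathbb F_p^*$. We call core and frame features *heavy*.

Let $T_0=t(s+1)L+sL+rw_0+r-1$, and call $G(S)=Q(S)-T_0$ the *gain* of $S$. If $S$ has $t+j$ heavy features, of which $i$ are in the core, then
$$G(S)=\bigl(j(s+1)+i-s\bigr)L+\bigl(r\,\varphi(S\cap U)+|S\cap Y|-r+1\bigr).\tag{2}$$
The second summand has absolute value at most $L/2$.

We distinguish three kinds of sets.

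- A *rich* set is a set $C$ of $t$ heavy features with $G(C)\ge1$.
- A *token* is a set $C\cup\{y\}$ with $C$ rich and $y$ light. Its *price* is $G(C)/\delta+q_y>0$.
- A $k$-set is *critical for item $v$* if its heavy part is $Z\cup U_v$ and it contains $Y$. Its gain is $1$.

Let $N$ be the number of rich sets. There are $N\delta(p-1)$ tokens, and their total price is
$$\Pi=(p-1)\sum_{C\text{ rich}}G(C)+Nr .$$

**Proposition 3 (Upper bound).** Let $K^*$ be the maximum size of a packing. Every valid family has at most $N(p-1)+K^*$ members of positive gain, and its summed gain is at most $\Pi+K^*$.

*Proof.* We claim that each non-critical $k$-set $S$ of positive gain contains at least $\delta$ tokens, whose total price is at least $G(S)$. Let $i$ and $j$ be as in (2). The group sizes imply $s+j\le i\le2s$.

If $j\le-1$, the coefficient of $L$ in (2) is at most $-1$. The gain is then negative, so this case does not occur.

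If $j=0$, let $C$ be the heavy part of $S$. Suppose that $C$ is not rich. Then (2), applied to $C$, gives $i=s$ and $\varphi(C\cap U)\le0$. Now $G(S)\ge1$ forces $\varphi(C\cap U)=0$ and $Y\subseteq S$. Thus $S$ is critical, contrary to our assumption. So $C$ is rich, and $S$ contains $\delta$ tokens of total price $G(C)+|S\cap Y|=G(S)$.

If $j\ge1$, then $j\le s$ and $i\ge s+1$. Deleting any $j$ frame features from the heavy part of $S$ leaves a $t$-set of gain at least $L/2$. The number of ways to do so is
$$\binom{t+j-i}{j}\ge t-2s\ge4(s+1)^2 .$$
Further, $S$ has $\delta-j\ge\delta/2$ light features. Hence $S$ contains at least $2(s+1)^2\delta$ tokens of price at least $L/(2\delta)$ each. Their total price is at least $(s+1)^2L$, whereas (2) gives $G(S)\le(s^2+2s+\frac12)L$. This proves the claim.

A token has $t+1$ elements, so it lies in at most one member of a valid family. The non-critical members of positive gain therefore number at most $N(p-1)$ and have summed gain at most $\Pi$.

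By (1), two critical sets for conflicting items share at least $(t-r+1)+r>t$ features. Hence a valid family has at most $K^*$ critical members, each of gain $1$. ∎

**Proposition 4 (Matching construction).** If a packing of size $K$ exists, there is a valid family of $N(p-1)+K$ sets, all of positive gain, with summed gain $\Pi+K$.

*Proof.* Identify the heavy features with distinct elements of $\mathbb F_p$. Choose $\delta$ further distinct elements $\alpha_1,\dots,\alpha_\delta$. For a set $C$ of heavy features, let $P_C(X)=\prod_{x\in C}(X-x)$. For each rich $C$ and each $\lambda\in\mathbb F_p^*$, define
$$S(C,\lambda)=C\cup\{(i,\lambda P_C(\alpha_i)):1\le i\le\delta\}.$$
For fixed $C$, the light parts of these sets partition the light features. So these sets pairwise share exactly $t$ features, each has positive gain, and their gains sum to $(p-1)G(C)+r$.

Now let $|C\setminus C'|=j\ge1$. The sets $S(C,\lambda)$ and $S(C',\lambda')$ agree in column $i$ only if $\alpha_i$ is a root of
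$$\lambda P_{C\setminus C'}-\lambda'P_{C'\setminus C}.$$
This polynomial has degree at most $j$. It is nonzero because its two terms have different roots. The two sets thus share at most $(t-j)+j=t$ features.

Next, we add the items. Within the first column and outside $Y$, reserve one feature for each pair $(i,y)$ with $1\le i\le\delta-r$ and $0\le y<\pi_i$. The choice of $p$ leaves enough room. Let $Y_v$ consist of the features for the pairs $(i,v\bmod\pi_i)$. For each item $v$ in the packing, take the critical set
$$S_v=Z\cup U_v\cup Y\cup Y_v .$$
By (1), two such sets share at most $(t-r-\beta)+r+\beta=t$ features.

Finally, $Z\cup U_v$ is not rich, so $S_v$ and $S(C,\lambda)$ share at most $t-1$ heavy features. They share at most one light feature, since the light part of $S_v$ lies in a single column. All the sets together form the required family. ∎

The reduction also has to write down $N$ and $\Pi$. Counting the sets in a halfspace is hard in general, and this is where regularity is needed.

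**Proposition 5 (Computability of the thresholds).** $N$ and $\Pi$ are computable in polynomial time.

*Proof.* It suffices to compute, for each heavy feature $x$, the number $N_x$ of rich sets containing it. Then $N=\frac1t\sum_xN_x$ and $\sum_{C\text{ rich}}G(C)=\sum_xq_xN_x-NT_0$.

All heavy $t$-sets with more than $s$ core features are rich. They contribute a sum of products of binomial coefficients to $N_x$. The other rich sets are the sets $Z\cup C$ with $C\subseteq U$, $|C|=s$, and $\varphi(C)>0$. Group them by the first index $l$ with $|C\cap E_l|\ne1$ and by the set $C\cap E_l$. Positivity of $\varphi(C)$ means $|C\cap E_l|\ge2$.

If $l\le s$, then $C$ contains one element of each of the first $l-1$ twin pairs, both elements of the next pair, and arbitrary elements of the later pairs up to size $s$. The number of such sets with $x\in Z\cup C$ is a power of two times a binomial coefficient.

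If $l>s$, then $C$ is determined by $C\cap W$ and automatically has size $s$. The remaining conditions are an initial segment of the equations and the values of at most five variables. Proposition 2(5) applies. ∎

*Proof of Theorem 1.* Set $a+1=N(p-1)+K$. Use $T=T_0+1$ for Sim-Min and $T=(a+1)T_0+\Pi+K$ for Sim-Sum. By Proposition 5, both instances are computable in polynomial time. By Propositions 3 and 4, each is a yes-instance exactly if $K^*\ge K$. ∎

### 3.4 Sequential Search

We make sequential search follow the greedy packing. The search first outputs polynomially many prescribed sets, and the best remaining sets then meet each of them in exactly $t$ features. These conditions have to enforce the equations of Proposition 2 while leaving room for exponentially many alternatives. Pools of interchangeable features provide the room. We place the pools on the lines of an affine space, so that their contribution cancels modulo a prime.

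**Parameters.** Take a packing instance of size at most $\nu$, where $\nu\ge\beta$ exceeds a sufficiently large constant. Choose a prime $p\in[\nu^3,2\nu^3]$, and let
$$m=2\kappa+5,\qquad D=\frac{p^m-1}{p-1},\qquad R=\frac{p-1}2,\qquad h=D+R,\qquad A=\nu^5 .$$
Each point of $\mathbb F_p^m$ lies on $D$ affine lines. Let $M$ be the least multiple of $R$ with $AM>h$, and apply Proposition 2.

We have $M=O(p^{m-2}/\nu^2)$ and $n_0R\le p^{m-4}$. Hence
$$c^2\beta M+n_0R\le p^{m-2}/2 .\tag{3}$$
The number of equations is $O(p^m\log\nu/\nu)$, which is at most $\lfloor p/m\rfloor^m$. We assign the equations to distinct points of the *grid* $\{0,\dots,\lfloor p/m\rfloor-1\}^m\subseteq\mathbb F_p^m$.

Choose a polynomially bounded $k$ with $t\ge h$ and $\delta\ge|W|+3p^mh$.

**Features.** We use the following disjoint groups:

- the variables $W$;
- a set $O$ of $R$ features and a set $Z$ of $t-h$ features;
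- a pool $P_\ell$ of $D-p$ features for each affine line $\ell$;
- $k$ spare pools of $k$ features each;
- a set $J$ of padding features, defined below.

If the point $x$ carries the equation $|C\cap E|=b$, let $E_x$ consist of $E$ and $R-b$ features of $O$. For all other points, let $E_x=O$. In both cases, $|E_x|\le p-1$.

For each point $x$, we build a $k$-set $F_x$, starting from
$$Z\cup E_x\cup\bigcup_{\ell\ni x}P_\ell .$$
Two points lie on exactly one common line. So two of these sets share at least $t-h$ and at most $(t-h)+(p-1)+(D-p)<t$ features. For each pair of points, add new padding features to just these two sets until they share exactly $t$ features. Each set now has at most $t+p+D^2+p^mh\le k$ features. Fill it up to size $k$ with private padding features.

**Qualities.** Number the sets $F_x$ as $F_1,\dots,F_{p^m}$. Let $\operatorname{val}(S)\in[0,2^\beta)$ be the integer that $S$ spells on the $\beta$ variables of Proposition 2(2). With $B=2^\beta+2k+1$, define
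$$Q(S)=\sum_{i=1}^{p^m}B^{p^m+2-i}|S\cap F_i|+B\bigl(|S\cap(Z\cup O)|-|S\cap J|\bigr)-\operatorname{val}(S)+2B|S| .$$
This is a sum of non-negative integer feature qualities of polynomial length. It orders the $k$-sets lexicographically by
$$\bigl(|S\cap F_1|,\ \dots,\ |S\cap F_{p^m}|,\ |S\cap(Z\cup O)|-|S\cap J|,\ -\operatorname{val}(S)\bigr).\tag{4}$$
A *candidate* is a $k$-set that contains $Z\cup O$, avoids $J$, and meets every $F_i$ in exactly $t$ features. Every candidate $S$ has quality $T_1-\operatorname{val}(S)$, where
$$T_1=t\sum_{i=1}^{p^m}B^{p^m+2-i}+B|Z\cup O|+2Bk .$$

**Proposition 6 (Initial phase).** Sequential search first outputs $F_1,\dots,F_{p^m}$. Any non-candidate that is an alternative to all of them has quality at most $T_1-B$.

*Proof.* Suppose that $F_1,\dots,F_{i-1}$ have been output. For a feasible set, the first $i-1$ entries of (4) are at most $t$, and entry $i$ is at most $k$. The set $F_i$ attains all these bounds, and no other $k$-set attains the last one. So $F_i$ is the unique best choice.

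Now consider a non-candidate that is an alternative to all the $F_i$. In (4), each of its intersection sizes is at most $t$, and the next entry is at most $|Z\cup O|$. One of these inequalities is strict, which costs at least $B$. ∎

**Proposition 7 (Candidates represent items).** Each candidate $S$ satisfies $S\cap W=C_v$ for the item $v=\operatorname{val}(S)$. It contains exactly $p^{m-1}D$ features from line pools.

*Proof.* Let $y_x=|S\cap E_x|$ and $z_\ell=|S\cap P_\ell|$. Since $h=R+D$, the condition $|S\cap F_x|=t$ reads
$$(y_x-R)+\sum_{\ell\ni x}(z_\ell-1)=0 .\tag{5}$$
Fix a grid point $x^*$. A product of univariate Lagrange polynomials gives a polynomial $f$ over $\mathbb F_p$ that equals $1$ at $x^*$ and $0$ at all other grid points. Its total degree is at most $m(\lfloor p/m\rfloor-1)\le p-2$.

We have $\sum_{\lambda\in\mathbb F_p}\lambda^i=0$ for $0\le i\le p-2$. Hence $f$ sums to zero on every affine line. Multiplying (5) by $f(x)$ and summing over all points therefore removes the pool terms:
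$$\sum_xf(x)(y_x-R)=0\quad\text{in }\mathbb F_p .$$
Outside the grid, $y_x=R$. Consequently, $y_{x^*}\equiv R\pmod p$. As $0\le y_{x^*}\le p-1$, we obtain $y_{x^*}=R$.

Thus $y_x=R$ at all points, and $S\cap W$ satisfies all equations. Proposition 2(2) gives the first statement. Summing (5) over all points gives $p\sum_\ell z_\ell=p^mD$, which is the second. ∎

The search picks the pool features itself. The next proposition shows that no such choice blocks an item that should remain available.

**Proposition 8 (Only conflicts block items).** Let $\mathcal S$ be a family of at most $2^\beta$ candidates, and let $v$ be an item. Some candidate for $v$ is an alternative to all members of $\mathcal S$ if and only if $v$ conflicts with none of their items.

*Proof.* Candidates for conflicting items share at least $|Z|+AM>t$ features, by Proposition 2(3).

Conversely, suppose that there is no conflict. Start with $Z\cup O\cup C_v$, and add one uniformly random feature from each of the $p^{m-1}D$ line pools. The size is now at most $k$, by the choice of $\delta$. Add one uniformly random feature from each of as many spare pools as needed to reach size $k$. All choices are independent. The resulting set $S$ is a candidate, since $|S\cap F_x|=(t-h)+R+D=t$.

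Fix $S'\in\mathcal S$, and let $\xi$ count the random features that lie in $S'$. This is a sum of independent indicator variables. By Proposition 7 and $D-p\ge p^{m-1}$,
$$\mathbb E\,\xi\le\frac{p^{m-1}D}{D-p}+1\le p^{m-1}+p+1=:\mu .$$
Let $\Delta=p^{m-2}/2$. Proposition 2(4) and (3) give
$$|S\cap S'|\le(t-h)+R+\Delta+\xi=t-D+\Delta+\xi .$$
Since $D\ge\mu+2\Delta$, an overlap above $t$ requires $\xi>\mu+\Delta$. By the Chernoff bound, this has probability at most
$$\exp\bigl(-\Delta^2/(3\mu)\bigr)\le\exp\bigl(-p^{m-3}/24\bigr)<2^{-\beta}.$$
A union bound over $\mathcal S$ shows that a suitable $S$ exists. ∎

Randomness appears only in this existence argument. The reduction itself is deterministic.

*Proof of Theorem 2.* Set $T=T_1-2^\beta+1$ and $a=p^m+K-1$. By Proposition 6, after the initial phase, a feasible set has quality at least $T$ exactly if it is a candidate. So the search picks candidates as long as it can.

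By Propositions 7 and 8, the items with a feasible candidate are exactly those that conflict with no item picked before. A candidate for $v$ has quality $T_1-v$, so the search picks the smallest such item. By induction, it outputs one candidate per item of the greedy packing, regardless of ties. All later sets have quality below $T$.

Hence Seq has a positive answer exactly if the greedy packing has at least $K$ items. Proposition 1(2) gives $\mathcal{EXP}$-hardness. For $K=2$, the number $a=p^m+1$ is polynomially bounded, so Proposition 1(3) gives $\mathcal{P}^{\mathcal{NP}}$-hardness for unary $a$. ∎

### 3.5 Summary

Together with [1], the theorems classify the three problems with binary inputs for every fixed rational $\tau\in[0,1]$. For $\tau=0$, one simply repeats the best set.

| Problem | $\tau=0$ | $0<\tau<1$ (this article) | $\tau=1$ (from [1]) |
|---|---|---|---|
| Sim-Min | in $\mathcal P$ | $\mathcal{NEXP}$-complete | $\mathcal{NP}$-complete |
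| Sim-Sum | in $\mathcal P$ | $\mathcal{NEXP}$-complete | in $\mathcal P$ |
| Seq | in $\mathcal P$ | $\mathcal{EXP}$-complete | in $\mathcal P$ |

**Unconditional lower bounds.** Fix a rational $\tau\in(0,1)$. By the deterministic time hierarchy theorem, there is an $\varepsilon>0$ such that none of the three problems is decidable in time $O(2^{|I|^\varepsilon})$ on binary inputs $I$. By the nondeterministic time hierarchy theorem, Sim-Min and Sim-Sum are not in $\mathcal{NP}$. In particular, no polynomial-time procedure translates them into the feasibility of an integer linear program.

**Few alternatives.** For unary $a$, both simultaneous problems are in $\mathcal{NP}$, since the family is a certificate. In contrast, Seq is not in $\mathcal{NP}$ unless $\mathcal{NP}=\text{co}\mathcal{NP}$.

**Qualities from data.** The hardness results persist if the qualities are the absolute Pearson correlations in a given binary-classification dataset. Take an integer $\bar q>\max_jq_j$. Write $\bar q^2-q_j^2=\sum_{i\ge1}b_{ij}^2$ by repeatedly subtracting the largest square, which needs $O(\log\bar q)$ terms. Let $H_0,H_1,\dots$ be the rows of a sufficiently large Sylvester–Hadamard matrix, with $H_0$ constant. Use $H_1$ as the target and $q_jH_1+\sum_ib_{ij}H_{i+1}$ as feature $j$. Their correlation is exactly $q_j/\bar q$.

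## 4 Related Work

In this section, we discuss diverse solutions (cf. Section 4.1), coding theory (cf. Section 4.2), and complexity theory (cf. Section 4.3). We are not aware of earlier $\mathcal{EXP}$- or $\mathcal{NEXP}$-hardness results for selecting diverse $k$-sets under additive qualities.

### 4.1 Diverse Solutions

**Hardness.** The closest work is [1], from which we take the model and the questions. Fomin et al. [8] prove $\mathcal{NP}$-hardness for diverse matroid bases with weighted distances. They also observe that their problem generalizes counting bases. Haase and Kiefer [13] show that the $K$th-largest-subset problem is $\mathcal{PP}$-complete under Turing reductions. That problem only requires the sets to be distinct, whereas Theorem 1 concerns a distance requirement. Eiter et al. [5] obtain $\mathcal{FP}^{\mathcal{NP}}$-completeness for most diverse answer sets, a setting where finding even one solution is hard. Engelhardt and Büsing [6] survey the area.

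**Approximation.** Hanaka et al. [14] and Gálvez et al. [9] approximate the sum of pairwise distances, in time polynomial in the number of solutions. Goswami and Srinivasan [11] represent exponentially many diverse approximate solutions of constraint satisfaction problems by linear codes. Our results concern exact optimization and are compatible with these algorithms.

### 4.2 Coding Theory

**Optimal and greedy codes.** Sim-Min asks for a largest constant-weight code inside a halfspace. Without the halfspace, there are only $O(n^2)$ optimal sizes for each length $n$. For unary $n$, that problem therefore has polynomial-size circuits. Theorem 1 shows that adding one linear inequality makes it $\mathcal{NEXP}$-complete. With qualities that induce the lexicographic order, sequential search produces the constant-weight lexicodes of Conway and Sloane [3]. Theorem 2 concerns arbitrary linear objectives and makes no claim about that particular order.

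**Ingredients.** Our constructions combine several known tools. Proposition 4 uses Reed–Solomon codes [18]. Attaching algebraic invariants to sets to obtain constant-weight codes follows Graham and Sloane [12]. The residue encodings are Chinese remainder codes [10]. The vanishing of line sums in Proposition 7 is a classical property of Reed–Muller codes [4].

### 4.3 Complexity Theory

Papadimitriou and Yannakakis [17] show that circuit descriptions lift many $\mathcal{NP}$-complete graph problems to $\mathcal{NEXP}$. Parts 1 and 2 of Proposition 1 are instances of this known phenomenon, and Part 3 rests on Krentel's theorem [16]. Fearnley and Savani [7] study the complexity of predicting a specific algorithm, the simplex method. Theorem 2 is a result of the same kind for sequential search.

## 5 Conclusions and Future Work

### 5.1 Conclusions

With univariate qualities, one optimal feature set is found by sorting. Nevertheless, for every fixed rational $\tau\in(0,1)$ and binary inputs, deciding the optimal quality of many alternatives is $\mathcal{NEXP}$-complete, and predicting sequential search is $\mathcal{EXP}$-complete. With a unary number of alternatives, the latter problem is $\mathcal{P}^{\mathcal{NP}}$-complete. The overlap constraints alone cause this complexity, since the objective has no feature interactions.

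### 5.2 Future Work

**Precision.** Both reductions use exponentially large qualities. It would be interesting to know whether exponential-time hardness persists for polynomially bounded qualities.

**Small distances.** Our reductions need a growing number $\delta$ of differing features. They do not cover constant $\delta$, where $\tau$ tends to zero as $k$ grows.

## A Appendix

In this section, we prove Proposition 1 (cf. Section A.1) and Proposition 2 (cf. Section A.2).

### A.1 Proof of Proposition 1

**Part 1.** Fix a $\mathcal{NEXP}$-complete language and a deterministic one-tape verifier for it. For a given input, choose a power of two $H$, of polynomial bit length, that exceeds four times both the running time and the input length.

Use the tape cells $0,\dots,H-1$. Initially, the head is on cell $1$. It is followed by the input, a separator, and certificate bits up to cell $H/2$. All other cells are blank. We may assume that the head never moves left of cell $1$, that the machine idles after halting, and that acceptance leaves a special symbol in cell $1$.

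Write the first $H$ configurations consecutively as a string $\sigma_0\sigma_1\dots$ over a fixed alphabet $\Gamma$, whose symbols include the head position and state. The first and last cell of each configuration are blank. Hence there is a fixed function $f$ with
$$\sigma_z=f(\sigma_{z-H-1},\sigma_{z-H},\sigma_{z-H+1})\qquad\text{for }z>H .$$
For $z\le H$, let $\Gamma_z$ be the set of permitted symbols. It consists of the two bits at certificate positions and of one symbol elsewhere. Let $K=H(H-1)+2$. The computation accepts exactly if $\sigma_{K-1}$ is the special symbol.

An item is a tuple $(z,\gamma_{-1},\gamma_0,\gamma_1,\gamma)$, with $0\le z<K$ and four symbols from $\Gamma$, such that:

- $\gamma\in\Gamma_z$ if $z\le H$;
- $\gamma=f(\gamma_{-1},\gamma_0,\gamma_1)$ if $z>H$;
- $\gamma$ is the special symbol if $z=K-1$.

We say that the item writes $\gamma$ at position $z$ and reads $\gamma_d$ at position $z-H+d$. Its $c=3|\Gamma|+1$ resources are
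$$(z,*),\qquad(z,d,\gamma),\qquad(z-H+d,d,\gamma')\qquad\text{for }d\in\{-1,0,1\},\ \gamma'\in\Gamma\setminus\{\gamma_d\} .$$
Items with the same position conflict. Items with different positions conflict exactly if one reads, at the position of the other, a symbol different from the one written there. So a packing of size $K$ has one item per position and describes an accepting computation. Conversely, every accepting computation yields such a packing, with arbitrary reads at negative positions.

Encode an item by the bits of $z$, followed by a constant number of bits for its symbols. A resource consists of a position $z'$ and one of $c$ tags. Number it as $c(z'+H+1)+\text{tag}$, with tags in $[0,c)$. Pad the items with leading zeros so that all resources are below $2^\beta$.

Each resource of an item equals $cz$ plus an offset that depends only on $H$ and the symbols. Thus a branching program for a residue predicate only needs to store the prefix of $z$ modulo $\pi$ and the symbols.

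Membership depends only on the symbols and on comparisons of $z$ with polynomially many constants. A program can store the prefix read so far while it is a prefix of one of the constants, and its rank among the constants otherwise. This needs polynomially many states. Hence the class is regular.

**Part 2.** Use the same construction for a deterministic machine deciding an $\mathcal{EXP}$-complete language, without a certificate. Items are ordered by position, and they only read earlier positions. By induction, the greedy packing takes one item at each position $z<K-1$, and this item reads correctly and writes $\sigma_z$. It takes an item at position $K-1$ exactly if the machine accepts.

**Part 3.** Krentel [16] proved that it is $\mathcal{P}^{\mathcal{NP}}$-complete to decide whether a Boolean formula is satisfiable and its lexicographically largest satisfying assignment ends in $1$.

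Create one item per satisfying assignment, encoded by its bitwise complement, so that larger assignments come first. An assignment with last bit $b$ receives the resources $\{b,2\}$. Add one final item, larger than all others, with resources $\{0,3\}$. Among the assignments, the greedy packing takes only the largest, if there is one. It has size two exactly if that assignment exists and ends in $1$. ∎

### A.2 Proof of Proposition 2

**Residue code.** Let $\Omega=\{(i,y):1\le i\le A,\ 0\le y<\pi_i\}$, so $|\Omega|=O(A^2\log A)$. For an item $v$, let $\Omega_v$ contain $(i,y)$ if some resource of $v$ is congruent to $y$ modulo $\pi_i$.

Distinct resources agree modulo fewer than $\beta$ primes. Hence $cA-c^2\beta\le|\Omega_v|\le cA$. If $u$ and $v$ conflict, then
$$|\Omega_u\cap\Omega_v|\ge A,\qquad|\Omega_u\triangle\Omega_v|\le2(c-1)A .\tag{6}$$
Otherwise,
$$|\Omega_u\cap\Omega_v|\le c^2\beta,\qquad|\Omega_u\triangle\Omega_v|\ge2cA-4c^2\beta .\tag{7}$$

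**Equations.** Build a circuit of NOR gates, of size polynomial in $\nu$ and $A$, with the following outputs. One output decides $v\in V$. For each $\omega\in\Omega$, an output $o_\omega$ decides $\omega\in\Omega_v$ whenever $v$ is an item.

We identify sets with their indicator vectors. Start with one variable per input bit, and process the gates in topological order. For a gate with input variables $x$ and $y$, add four new variables and the equations
$$g_{00}+g_{01}+g_{10}+g_{11}=1,\qquad g_{00}+g_{01}+x=1,\qquad g_{00}+g_{10}+y=1 .$$
For each value of $(x,y)$, their unique solution sets $g_{xy}=1$ and the other three variables to $0$. Thus $g_{00}$ is the output of the gate.

Next, for each $\omega$, add variables $o'_{\omega,1},\dots,o'_{\omega,R}$ with the equations $o'_{\omega,j}+o_\omega=1$. Add also $M$ *code variables*, divided into blocks of size $R$. For each block, require that its variables together with $o'_{\omega,1},\dots,o'_{\omega,R}$ sum to $R$. This forces all $M$ code variables to equal $o_\omega$. The last equation sets the membership output to $1$.

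Let $n_0$ be $\beta+|\Omega|+1$ plus four times the number of gates. Properties 1 and 2 follow from the construction. There are at most $n_0R$ variables besides the code variables, so (6) and (7) imply Properties 3 and 4.

**Counting.** For a regular class, build the circuit by simulating each branching program layer by layer. The subcircuit for a layer receives only the previous state and the current input bit. Every wire is then a function of the state of one program before one layer and of the bit read in that layer.

Consequently, we can count in polynomial time the inputs for which a constant number of wires have prescribed values. To do so, run a dynamic program over the product of the branching programs involved, and discard the transitions that violate a prescribed value.

Let $R=1$. Call the three equations of a gate, or one equation introducing a variable $o'_{\omega,1}$ or a code variable, a *definition*. An initial segment of the list consists of complete definitions and at most two further equations. Enumerate the values of the variables in those further equations, keep the choices that satisfy them, and treat these values as prescribed.

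A solution of the complete definitions is given by an arbitrary circuit input and arbitrary values of all variables not yet defined. The latter contribute a factor of two for each variable without a prescribed value. Each defined variable is a function of at most two wires. So the remaining prescriptions concern a constant number of wires, and the dynamic program counts the inputs that satisfy them. This proves Property 5. ∎
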